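# Isolated minimizers along lines and planes in vector and set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem $\min_C F(x)$, $x\in X$, is studied, where $X$ is a separable Banach space and $C\subset\mathbb R^m$ is a pointed closed convex cone with nonempty interior. For finite dimensional $X$ and $C$-Lipschitz data, Crespi, Ginchev and Rocca recognize isolated minimizers by a Dini derivative test along lines. We ask whether, for continuous data, such a test can accept every point and be wrong at every point.

Let $1\le k<\dim X$. A continuous $f:X\to\mathbb R^m$ for which each point is an isolated minimizer on every $k$-plane through it is shown to exist if and only if $m\ge k+2$. In that case $f$ can be chosen with no isolated minimizer and with any prescribed modulus of continuity $\omega$ such that $\omega(t)/t\to\infty$ as $t\to0^+$. For the Dini test itself, with $\dim X\ge2$, the threshold is $m=2$. Below the threshold, for $X=\mathbb R^n$ and $k\ge2$, the test on $k$-planes accepts only a null set of points, even for set-valued data with closed graph. This fails for $k=1$, $m=2$.

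*Key words:* Vector optimization, Set-valued optimization, Isolated minimizers, Dini derivatives.

*Math. Subject Classification:* 90C29, 90C46, 49J52, 26B05.

## 1 Introduction

Our object is the problem

$$\min{}_C\,F(x),\qquad x\in X_0, \tag{1}$$

in which $X_0$ is a subset of a separable Banach space $X$, $F:X\rightsquigarrow\mathbb R^m$ is a set-valued function (svf), and $C\subset\mathbb R^m$ is a pointed closed convex cone with nonempty interior. These assumptions on $X$ and $C$ are in force throughout. We call $m$ the number of criteria, write $f$ for single-valued data, and take $X_0=X$ unless another set is named.

Crespi, Ginchev and Rocca [6] introduced the isolated minimizers (i-minimizers) of (1) and described them by the Dini derivative $F'$. Let $F$ be locally $C$-Lipschitz, which means that $F+C$ is locally Lipschitz, and let $y^0$ be properly efficient in $F(x^0)$. By [6, Theorems 3.2 and 3.3], the pair $(x^0,y^0)$ is an i-minimizer exactly when

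$$F'(x^0,y^0;u)\cap(-C)=\emptyset\quad\text{for all } u\ne0. \tag{2}$$

We quote this for finite dimensional $X$, since the proof uses the compactness of the unit sphere.

Condition (2) inspects one line at a time, and in [6, Example 3.2] it holds merely because the derivative is empty. This suggests the following question. *If the Lipschitz condition is weakened, can every point pass such a test while no point is an i-minimizer? Does it help to test on planes of higher dimension?*

The answer depends on the number of criteria. Section 2 fixes the concepts, and Section 3 contains the main construction. In Section 4 we show, for $\dim X\ge2$, that two criteria are enough for (2) to give a false answer everywhere. For $k<\dim X$, we show that $k+2$ criteria defeat in the same way the test on all $k$-planes, and even on all $k$-dimensional $C^{1,\alpha}$ surfaces. The data may be arbitrarily close to Lipschitz. Section 5 proves that $k+2$ cannot be lowered for continuous $f$. Section 6 compares the results with known ones.

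The test (2) goes back, for Lipschitz vector functions, to [10]. Minimality along prescribed sets of directions is studied in [4]. That minimality along all lines through one point does not give a local minimum is Peano's classical observation [9]. For differentiability and continuity, however, a test passed along all lines at all points can mislead only on a small set; see Zajíček [18], [19] and the account in [5]. Continuous functions on $\mathbb R^n$ with everywhere empty Dini derivative are supplied by the snowflake embeddings of Assouad [2] and David and Toro [7], but these need $m>n$. Here $m$ does not depend on $X$. We borrow two tools: the corrugations of Nash [14] and Kuiper [13], and the Wronskian argument used by Guruswami and Kopperty [11] for subspace designs.

## 2 Concepts of optimality along planes

The space $\mathbb R^m$ is Euclidean, and $d(y,A)$ is the distance from $y$ to $A$. We use the oriented distance

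$$D(y,-C)=d(y,-C)-d\big(y,\mathbb R^m\setminus(-C)\big).$$

It is 1-Lipschitz and positively homogeneous in $y$, and it is negative exactly on $-\operatorname{int}C$. For $C=\mathbb R^m_+$ it is at least $\max_i y_i$.

Following [6], a pair $(x^0,y^0)$ with $x^0\in X_0$ is an *i-minimizer on $X_0$* if $y^0$ is properly efficient in $F(x^0)$ and, for some $A>0$,

$$D(y-y^0,-C)\ge A\|x-x^0\|\quad\text{for all } x\in X_0 \text{ near } x^0 \text{ and all } y\in F(x). \tag{3}$$

Proper efficiency is automatic for single-valued data, and for a svf we use only (3). For single-valued data we speak of the point $x^0$ instead of the pair. The point $x^0$ is a *w-minimizer* of $f$ if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all $x$ near $x^0$.

The Dini derivative $F'(x^0,y^0;u)$ consists of the limits of sequences $(y^j-y^0)/t_j$ with $t_j\to0^+$ and $y^j\in F(x^0+t_ju)$. For single-valued data it is written $f'(x^0,u)$.

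A *$k$-plane* is an affine subspace of dimension $k$. For a linear subspace $V$ and $\alpha>0$ put

$$V_\alpha=\{v\in X\setminus\{0\}\mid d(v,V)\le\|v\|^{1+\alpha}\}.$$

A set $X_0$ is *$k$-flat at* $x\in X_0$ if there are a $k$-dimensional $V$ and $\alpha>0$ such that $z-x\in V_\alpha$ for all $z\in X_0\setminus\{x\}$ near $x$. The $k$-planes, and the $k$-dimensional submanifolds of class $C^{1,\beta}$ with $\beta>0$, are $k$-flat at all their points.

A *non-Lipschitz modulus* is a continuous nondecreasing $\omega:[0,1]\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0^+$. We say that $f$ has modulus $\omega$ if $\|f(x+v)-f(x)\|\le\omega(\|v\|)$ whenever $\|v\|\le1$. For example, $\omega(t)=t(1-\log t)$ makes $f$ locally Hölder of every exponent below 1.

A set $Z\subset X$ is *directionally porous* if for each $x\in Z$ there are $u\ne0$, $c>0$ and $t_j\to0^+$ such that the open balls with centres $x+t_ju$ and radii $ct_j$ miss $Z$. Countable unions of such sets are called *$\sigma$-directionally porous*. They are of first category, and in $\mathbb R^n$ they have measure zero.

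**Remark 2.1** If $x$ is an i-minimizer of $f$ on every line through $x$, then (2) holds, as one sees by passing to the limit in (3). More precisely, this property is equivalent to (2) for the svf $f+C$ at $(x,f(x))$. Indeed, the derivative of $f+C$ in the direction $u$ meets $-C$ if and only if $\liminf_{t\to0^+}d(f(x+tu)-f(x),-C)/t=0$.

The following example gives a weak form of the phenomenon.

**Example 2.1** *By [2] there are $N$ and $\Gamma:\mathbb R\to\mathbb R^N$ with $\|\Gamma(s)-\Gamma(t)\|$ comparable to $|s-t|^{1/2}$. Put $\varphi(x)=x_2-x_1^2$ on $\mathbb R^2$, $f=(\Gamma\circ\varphi,-\Gamma\circ\varphi)$ and $C=\mathbb R^{2N}_+$. Then each point is an i-minimizer on every line through it, and $f$ has no i-minimizer.*

On each line $\varphi$ is a nonconstant polynomial of degree at most two. Hence $|\varphi(x+tu)-\varphi(x)|\ge ct^2$ for small $t$, which gives (3) on the line. On the other hand, $f$ is constant on parabolas.

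This example is far from Lipschitz, uses many criteria, and is exposed by a test along smooth curves. The next section removes all three defects.

## 3 Functions expanding along all $k$-planes

No single linear map $X\to\mathbb R^k$ is injective on all $k$-dimensional subspaces when $k<\dim X$. A slowly moving sequence of such maps, however, can be eventually injective on each of them.

**Lemma 3.1** *Let $1\le k<\dim X$. There are bounded linear maps $L_j:X\to\mathbb R^k$ and vectors $u_j\in X$ $(j\ge1)$, a functional $h\in X^*$ with $\|h\|\le1$, and a constant $\kappa\ge1$ such that:*

*(i) $\|L_j\|\le\kappa$ and $\|L_{j+1}-L_j\|\le\kappa/j$;*

*(ii) $L_ju_j=0$, $h(u_j)=1$ and $\|u_j\|\le\kappa$;*

*(iii) for each $k$-dimensional subspace $V$ there is $j_V$ such that $\|L_jv\|\ge j^{-1/2}\|v\|$ for all $v\in V$ and $j\ge j_V$.*

**Proof** Choose functionals $\xi_0,\xi_1,\dots$ of norm at most 1 which separate the points of $X$, with $\xi_0,\dots,\xi_k$ linearly independent. Put

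$$P_x(\tau)=\sum_{i\ge0}\xi_i(x)\frac{\tau^i}{i!},\qquad L(\tau)x=\big(P_x(\tau),P_x'(\tau),\dots,P_x^{(k-1)}(\tau)\big),\qquad h=\xi_k.$$

The map $\tau\mapsto L(\tau)$ is Lipschitz on $[0,1]$ in the operator norm.

The operator $(L(0),h)=(\xi_0,\dots,\xi_k)$ maps some subspace $X_1$ isomorphically onto $\mathbb R^{k+1}$. So does $(L(\tau),h)$ for $0\le\tau\le\tau_0$, with uniformly bounded inverses, if $\tau_0\in(0,1]$ is small. Put $\tau_j=\tau_0/\log(j+2)$ and $L_j=L(\tau_j)$, and let $u_j\in X_1$ be the preimage of $(0,1)$ under $(L_j,h)$. This gives (i) and (ii).

Let $v^1,\dots,v^k$ be a basis of $V$. The entire functions $P_{v^1},\dots,P_{v^k}$ are linearly independent, so their Wronskian does not vanish identically. This Wronskian is the determinant of $L(\tau)|_V$. If $N$ is its order of vanishing at 0, Cramer's rule gives $\|L(\tau)v\|\ge c\,\tau^N\|v\|$ on $V$ for small $\tau>0$, with some $c>0$. Finally, $c\,\tau_j^N\ge j^{-1/2}$ for large $j$. $\square$

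**Lemma 3.2** *Let $\zeta(s)=3\cos2\pi s$. For every $s\in\mathbb R$ the equation*

$$\sigma+\zeta(s+\sigma)-\zeta(s)=0$$

*has a solution with $1\le|\sigma|\le2$. If $\zeta(s)\le0$, it has a solution in $[-2,-1]$.*

**Proof** On every closed interval of length one, $\zeta(s+\cdot)$ takes both values $3$ and $-3$. Use the interval $[-2,-1]$ if $\zeta(s)\le0$, and $[1,2]$ otherwise. In both cases the left side is positive where $\zeta(s+\sigma)=3$ and negative where $\zeta(s+\sigma)=-3$. $\square$

**Proposition 3.1** *Let $1\le k<\dim X$, let $H\subset\mathbb R^m$ be a subspace of dimension $k+1$, and let $\omega$ be a non-Lipschitz modulus. There is $f:X\to\mathbb R^m$ with the following properties, where $\Delta(x,v)=f(x+v)-f(x)$.*

*(a) $f$ has modulus $\omega$.*

*(b) For each $k$-dimensional subspace $V$ and each $\alpha>0$,*

$$\frac{\|\Delta(x,v)\|}{\|v\|}\to\infty,\qquad \frac{d(\Delta(x,v),H)}{\|\Delta(x,v)\|}\to0\qquad\text{as } v\to0,\ v\in V_\alpha,$$

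*uniformly in $x\in X$.*

*(c) $f$ has no i-minimizer, and its w-minimizers form a $\sigma$-directionally porous set. If $\dim X=\infty$, it has no w-minimizer.*

**Proof** We alternate two operations. Corrugations stretch the directions seen by $L_j$. Folds along $u_j$ give each point a nearby point with almost the same value.

*Step 1. The construction.* Take the objects of Lemma 3.1 and a unit vector $e\in\operatorname{int}C$. Put $B=1+6\pi\kappa$. Let $\theta(s)=\arctan(M\sin2\pi s)$, with $M$ so large that

$$\rho:=\Big(\int_0^1\cos\theta\Big)^{-1}\ge2(k+2)B.$$

Then $\min\cos\theta>0$, and the functions

$$\gamma_1(s)=\int_0^s(\rho\cos\theta-1),\qquad \gamma_2(s)=\int_0^s\rho\sin\theta$$

have period one. Put $\Lambda_j=\rho^{j/(k+1)}$. The letter $K$ denotes positive constants independent of $j$, $x$ and $v$, and $\nabla$ denotes the Fréchet derivative.

We define recursively functions $f_j:X\to\mathbb R^m$, orthonormal bases $w_j^1(x),\dots,w_j^k(x),\nu_j(x)$ of $H$, and numbers $a_j^1,\dots,a_j^k$. These functions will be bounded and $C^\infty$, with every derivative bounded. Start from $f_0=0$, a constant basis, and $a_0^l=1$. Define $W_j(x):\mathbb R^k\to H$ by

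$$W_j(x)y=\sum_{l=1}^k a_j^l\,y_l\,w_j^l(x).$$

Step $j\ge1$ has the form

$$f_j(x)=f_{j-1}(x)+\delta_j\,p_j\big(x,\lambda_j(x)/\delta_j\big),$$

where $\lambda_j\in X^*$ and $p_j:X\times\mathbb R\to\mathbb R^m$ are fixed before $\delta_j>0$ is chosen. Let $i\in\{0,\dots,k\}$ be the remainder of $j$ modulo $k+1$.

If $i\ne0$, the step is a *corrugation*. Then $\lambda_j$ is the $i$-th component of $L_j$, and

$$p_j(x,s)=a_{j-1}^i\big(\gamma_1(s)\,w_{j-1}^i(x)+\gamma_2(s)\,\nu_{j-1}(x)\big).$$

With $\theta$ evaluated at $\lambda_j(x)/\delta_j$, we put

$$w_j^i=\cos\theta\;w_{j-1}^i+\sin\theta\;\nu_{j-1},\qquad \nu_j=-\sin\theta\;w_{j-1}^i+\cos\theta\;\nu_{j-1},\qquad a_j^i=\rho\,a_{j-1}^i.$$

The vectors and numbers with upper index $l\neq i$ are unchanged.

If $i=0$, the step is a *fold*. Then the basis and the numbers are unchanged, $\lambda_j=h$, and

$$p_j(x,s)=\zeta(s)\big(\nabla f_{j-1}(x)u_j-e/j\big).$$

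Each $a^l$ is multiplied by $\rho$ once in every $k+1$ steps. Therefore

$$K^{-1}\Lambda_j\le a_j^l\le K\Lambda_j. \tag{4}$$

It remains to choose the scales. Put $\delta_0=1$. At step $j$, first take $0<r_j<\min(2^{-j},\delta_{j-1})$ so small that, for all $x$ and all $\|v\|\le r_j$,

$$\Lambda_j\|v\|\le\omega(\|v\|),\qquad \|f_{j-1}(x+v)-f_{j-1}(x)-\nabla f_{j-1}(x)v\|\le\|v\|/j^2. \tag{5}$$

Then take $\delta_j$ so small that

$$2\kappa\delta_j\le r_j,\qquad \delta_j\sup\|\nabla_xp_j\|\le1/j^2,\qquad \delta_j\sup\|p_j\|\le2^{-j}r_j. \tag{6}$$

Thus $r_{j+1}<\delta_j<r_j$. The $f_j$ converge uniformly to a bounded continuous function $f$, and

$$\sup\|f-f_j\|\le2^{-j}r_{j+1}. \tag{7}$$

*Step 2. The derivatives nearly factor through $L_j$.* Put

$$E_j(x)=\nabla f_{j-1}(x)-W_{j-1}(x)L_j,\qquad \eta_j=\sup_x\|E_j(x)\|.$$

We claim that

$$\eta_j\le K\Lambda_j/j. \tag{8}$$

With $s=\lambda_j(x)/\delta_j$ we have

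$$\nabla f_j(x)v=\nabla f_{j-1}(x)v+\lambda_j(v)\,\partial_sp_j(x,s)+\delta_j\nabla_xp_j(x,s)v.$$

For a corrugation, the middle term on the right equals $(W_j(x)-W_{j-1}(x))L_jv$. Hence

$$E_{j+1}=E_j+\delta_j\nabla_xp_j+W_j(L_j-L_{j+1}).$$

By (4), (6) and Lemma 3.1(i), this gives $\eta_{j+1}\le\eta_j+K\Lambda_j/j$.

For a fold, $L_ju_j=0$ gives $\nabla f_{j-1}(x)u_j=E_j(x)u_j$. Consequently

$$\sup\|\partial_sp_j\|\le6\pi(\kappa\eta_j+1/j), \tag{9}$$

and, since $W_j=W_{j-1}$, we get $\eta_{j+1}\le B\eta_j+K\Lambda_j/j$.

Any $k+1$ consecutive steps contain exactly one fold, so $\eta_{j+k+1}\le B\eta_j+K\Lambda_j/j$. The numbers $\beta_j=j\eta_j/\Lambda_j$ therefore satisfy

$$\beta_{j+k+1}\le\frac{(k+2)B}{\rho}\,\beta_j+K\le\tfrac12\beta_j+K.$$

So they are bounded, which is (8).

*Step 3. The increments of $f$.* Let $r_{j+1}<\|v\|\le r_j$ and $s=\lambda_j(x)/\delta_j$. By (5), (6) and (7),

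$$\Delta(x,v)=\nabla f_{j-1}(x)v+\delta_j\big[p_j(x,s+\lambda_j(v)/\delta_j)-p_j(x,s)\big]+R, \tag{10}$$

where $\|R\|\le(2j^{-2}+2^{1-j})\|v\|\le5\|v\|/j^2$. We deduce that there is $y\in H$ with

$$\|\Delta(x,v)-y\|\le K\frac{\Lambda_j}{j}\|v\|,\qquad K^{-1}\Lambda_j\|L_jv\|\le\|y\|\le K\Lambda_j\|v\|. \tag{11}$$

For a fold, take $y=W_{j-1}(x)L_jv$ and use (4), (8) and (9).

For a corrugation, let $y$ be $W_{j-1}(x)L_jv$ plus the middle term on the right of (10). That term equals

$$a_{j-1}^i\,\lambda_j(v)\big[(\rho c_1-1)\,w_{j-1}^i(x)+\rho c_2\,\nu_{j-1}(x)\big],$$

where $c_1$ and $c_2$ are mean values of $\cos\theta$ and $\sin\theta$. The coordinate of $y$ along $w_{j-1}^l(x)$ is thus $a_{j-1}^l(L_jv)_l$ for $l\ne i$, and $\rho c_1a_{j-1}^i(L_jv)_i$ for $l=i$. Since $c_1\ge\min\cos\theta>0$, (11) follows from (4) and (8).

*Step 4. Properties (a) and (b).* By (11) and (5), $\|\Delta(x,v)\|\le K\omega(\|v\|)$ for $\|v\|\le r_1$. As $f$ is bounded, this extends to $\|v\|\le1$. Multiplying $f$ by a small positive constant at the end of the proof gives (a) and does not affect (b) or (c).

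Let $v\in V_\alpha$ and $r_{j+1}<\|v\|\le r_j$. Then $d(v,V)\le2^{-\alpha j}\|v\|$. By Lemma 3.1, $\|L_jv\|\ge\frac12j^{-1/2}\|v\|$ once $j$ exceeds a bound depending only on $V$ and $\alpha$. Now (11) gives

$$\|y\|\ge K^{-1}\Lambda_j\,j^{-1/2}\|v\|,\qquad \|\Delta(x,v)-y\|\le Kj^{-1/2}\|y\|.$$

Since $\Lambda_j$ grows exponentially, (b) follows.

*Step 5. The minimizers.* Fix $x$, and let step $j$ be a fold. Take $\sigma$ from Lemma 3.2 for $s=h(x)/\delta_j$, negative if $\zeta(s)\le0$. Put $v_j=\sigma\delta_ju_j$. Then $h(v_j)=\sigma\delta_j$, and

$$r_{j+1}<\delta_j\le\|v_j\|\le2\kappa\delta_j\le r_j.$$

So (10) applies. Its middle term is $-\sigma\delta_j(\nabla f_{j-1}(x)u_j-e/j)$, and therefore

$$\Delta(x,v_j)=\frac{\sigma\delta_j}{j}\,(e+R'),\qquad \|R'\|\le5\kappa/j. \tag{12}$$

Hence $\|\Delta(x,v_j)\|/\|v_j\|\to0$, and $x$ is not an i-minimizer.

If $\zeta(h(x)/\delta_j)\le0$ for infinitely many folds $j$, then (12) gives $\Delta(x,v_j)\in-\operatorname{int}C$ infinitely often. Every w-minimizer thus belongs to one of the sets

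$$Z_J=\{x\mid \zeta(h(x)/\delta_j)>0\text{ for all folds } j\ge J\},\qquad J\in\mathbb N.$$

Given $x\in Z_J$ and a fold $j\ge J$, choose $t_j\in(0,\delta_j]$ with $(h(x)+t_j)/\delta_j\in\frac12+\mathbb Z$. The ball with centre $x+t_ju_1$ and radius $t_j/4$ misses $Z_J$. So $Z_J$ is directionally porous.

*Step 6. Infinite dimension.* Let $\dim X=\infty$. The functionals $\lambda_j$ do not depend on the choice of the scales, and $X^*$ has no countable Hamel basis. So, before choosing the scales, we can fix $h'\in X^*$ outside the linear span of all the $\lambda_j$. There are then vectors $b_j$ with

$$\lambda_1(b_j)=\dots=\lambda_j(b_j)=0,\qquad h'(b_j)=-1.$$

Require in Step 1 also that $r_{j+1}\|b_j\|\le1/j$.

By induction, $f_j(x)$ and the $j$-th basis depend only on $\lambda_1(x),\dots,\lambda_j(x)$. Hence (7) gives $\|\Delta(x,r_{j+1}b_j)\|\le2^{1-j}r_{j+1}$. For $\tilde f=f+h'(\cdot)\,e$ it follows that

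$$\tilde f(x+r_{j+1}b_j)-\tilde f(x)\in-\operatorname{int}C$$

for all $x$ and all large $j$. So $\tilde f$ has no w-minimizer, and therefore no i-minimizer. Adding a bounded linear map preserves (11), and with it the conclusions of Step 4. We replace $f$ by $\tilde f$. $\square$

## 4 Failure of the first-order conditions

**Theorem 4.1 (The Dini test)** *Let $\dim X\ge2$ and let $\omega$ be a non-Lipschitz modulus.*

*(i) If $m\ge2$, there is $f:X\to\mathbb R^m$ with modulus $\omega$ such that $f'(x,u)=\emptyset$ for all $x$ and all $u\ne0$, and $f$ has no i-minimizer. In particular, (2) holds at every point.*

*(ii) If $m=1$ and $f:X\to\mathbb R$ is continuous, then (2) fails at almost every point of every line.*

**Proof** For (i), apply Proposition 3.1 with $k=1$ and any two-dimensional $H$.

For (ii), apply the Denjoy–Young–Saks theorem [17, Chapter IX] to the restriction of $f$ to a line with direction $u$. At almost every point $x$ of the line, one of the following two cases occurs.

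In the first case, a right and a left Dini derivate have the same finite value $a$. Then $a\in f'(x,u)$ and $-a\in f'(x,-u)$, and one of $a$, $-a$ lies in $-C$.

In the second case, the upper and lower right derivates are $+\infty$ and $-\infty$. Then $0\in f'(x,u)$ by the intermediate value theorem. $\square$

In part (i) the test is passed vacuously. With one more criterion, inequality (3) itself can be made to hold on all lines.

**Theorem 4.2 (The test on $k$-planes, many criteria)** *Let $1\le k<\dim X$ and $m\ge k+2$, and let $\omega$ be a non-Lipschitz modulus. There is $f:X\to\mathbb R^m$ with modulus $\omega$ such that:*

*(i) each $x\in X$ is an i-minimizer on every set which is $k$-flat at $x$, and the constant $A$ in (3) can be taken arbitrarily large;*

*(ii) $f$ has no i-minimizer on $X$;*

*(iii) the w-minimizers of $f$ form a $\sigma$-directionally porous set, which is empty if $\dim X=\infty$.*

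**Proof** Since $C$ is pointed, some linear functional is positive on $C\setminus\{0\}$. Its kernel has dimension $m-1\ge k+1$. Choose a $(k+1)$-dimensional subspace $H$ of this kernel, and take $f$ from Proposition 3.1. Then (ii) and (iii) hold.

As $H\cap(-C)=\{0\}$, there is $c>0$ with $D(y,-C)\ge c\|y\|$ for $y\in H$. Comparing $\Delta=\Delta(x,v)$ with its projection on $H$, we get

$$D(\Delta,-C)\ge c\|\Delta\|-(1+c)\,d(\Delta,H).$$

By Proposition 3.1(b), $D(\Delta(x,v),-C)/\|v\|\to+\infty$ as $v\to0$ in $V_\alpha$. This gives (i). $\square$

## 5 Optimality along planes with few criteria

We now show that $k+2$ cannot be lowered. The following fact is used twice. If $n\ge m$ and $T:\mathbb R^n\to\mathbb R^m$ is linear, then

$$Tu\in-C\quad\text{for some } u\ne0, \tag{13}$$

because $T$ either has a nontrivial kernel or is onto.

**Theorem 5.1 (Few criteria, $k\ge2$)** *Let $2\le k<n$ and $m\le k+1$, and let the svf $F:\mathbb R^n\rightsquigarrow\mathbb R^m$ have closed graph. Then for almost every $x$ there is no $y\in F(x)$ such that $(x,y)$ is an i-minimizer on every $k$-plane through $x$.*

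**Proof** Call a $k$-plane a coordinate plane if it is parallel to $k$ of the axes. For $q\in\mathbb N$, let $G_q$ be the set of pairs $(x,y)$ in the graph of $F$ such that

$$D(y'-y,-C)\ge\|x'-x\|/q$$

whenever $y'\in F(x')$, $\|x'-x\|\le1/q$, and $x,x'$ lie in a common coordinate plane. The complement of $G_q$ in the graph is a projection of a $\sigma$-compact set. So $G=\bigcup_qG_q$ is Borel. It contains every pair which is an i-minimizer on all $k$-planes through its first component.

*Step 1. The part of $G$ over a coordinate plane $\Pi$.* Fix a unit vector $e\in\operatorname{int}C$. Since $m-1\le k$, there is a linear map $Q:\mathbb R^m\to\mathbb R^k$ which vanishes at $e$ and is isometric on $e^\perp$.

Let $(x,y),(x',y')\in G_q$ with $x,x'\in\Pi$ and $\|x'-x\|\le1/q$. Write $y'-y=b+te$ with $b\perp e$. Both $D(y'-y,-C)$ and $D(y-y',-C)$ are at least $\|x'-x\|/q$. One of $\pm te$ lies in $-C$, so $\|x'-x\|\le q\|b\|$. Also $y'-y\notin\pm\operatorname{int}C$, so $|t|\le K\|b\|$, with $K$ depending only on $C$ and $e$.

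Thus, over any subset of $\Pi$ of diameter at most $1/q$, the pair $(x,y)\in G_q$ is a Lipschitz function of $Qy$. By Lipschitz extension, $G\cap(\Pi\times\mathbb R^m)$ is covered by the images of countably many Lipschitz maps $(\varphi,\psi):\mathbb R^k\to\Pi\times\mathbb R^m$.

By Rademacher's theorem and [8, 3.2.2 and 3.2.3], $\mathbb R^k$ is the union of a set whose image under $\varphi$ is null in $\Pi$ and of countably many sets on which $\varphi$ has a Lipschitz inverse. We conclude:

$(*)$ Apart from the pairs lying over a null subset of $\Pi$, the set $G\cap(\Pi\times\mathbb R^m)$ is covered by the graphs of countably many Lipschitz maps $\Pi\to\mathbb R^m$.

*Step 2. Approximate differentiability.* The set of $x$ over which $G$ has an uncountable section is analytic [12, 29.19], hence measurable. By $(*)$ and Fubini's theorem it is null. Discard the pairs lying over a Borel null set containing it. By the Lusin–Novikov theorem [12, 18.10], the rest of $G$ is a countable union of graphs of Borel maps $f:S\to\mathbb R^m$ with $S$ Borel. It suffices to treat one such map, which we extend by zero outside $S$.

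By $(*)$, for each coordinate plane $\Pi$, almost all of $S\cap\Pi$ is covered by countably many Borel sets on which $f$ agrees with a Lipschitz map. So $f$ has approximate partial derivatives along the axes parallel to $\Pi$ almost everywhere in $S\cap\Pi$.

By Stepanov's theorem [8, 3.1.4], the sets where the approximate partial derivatives of a measurable map exist are measurable, and the map is approximately differentiable at almost every point where all of them exist. With Fubini's theorem, this shows that $f$ is approximately differentiable almost everywhere in $S$.

*Step 3. A plane on which (3) fails.* Let $x\in S$ be a density point of $S$ at which $f$ has an approximate derivative $T$. As $t\to0^+$, the functions

$$v\mapsto\frac{f(x+tv)-f(x)}{t},\qquad v\mapsto 1_S(x+tv)$$

converge locally in measure to $T$ and to $1$. Along some sequence $t_j\to0^+$ they converge almost everywhere. Hence

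$$Tv\in F'(x,f(x);v)\quad\text{for almost every } v\in\mathbb R^n.$$

Take $u$ from (13). By Fubini's theorem in cylindrical coordinates about $\mathbb Ru$, there is a two-dimensional subspace $U\ni u$ in which this inclusion holds for a dense set of $v$.

Suppose that $(x,f(x))$ is an i-minimizer on $x+U$. Then (3) gives $D(Tv,-C)\ge A\|v\|$ on this dense set, and by continuity at $v=u$. This contradicts $Tu\in-C$. Since $k\ge2$, the plane $x+U$ lies in a $k$-plane, on which (3) fails as well. $\square$

**Theorem 5.2 (Few criteria, $k=1$)** *Let $\dim X\ge2$ and $m\le2$, and let $f:X\to\mathbb R^m$ be continuous. Then the set of points which are i-minimizers on every line through them has empty interior.*

**Proof** For $m=1$, use Remark 2.1 and Theorem 4.1(ii).

Let $m=2$, and suppose that the set has an interior point. After restricting to a plane and changing coordinates, we may assume $X=\mathbb R^2$ and $C=\mathbb R^2_+$. Let $e_1,e_2$ be the standard basis of $X$. The sets

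$$\{x\mid D(f(x+te_i)-f(x),-C)\ge|t|/q\ \text{ for } |t|\le1/q,\ i=1,2\},\qquad q\in\mathbb N,$$

are closed and cover a nonempty open set. By Baire's theorem, one of them contains an open square with sides parallel to the axes and shorter than $1/q$.

Let $x$ and $x+te_i$, $t>0$, lie in this square. Then $f(x+te_i)-f(x)\notin C\cup(-C)$, so neither component of this difference vanishes. For fixed $i$ such pairs $(x,t)$ form a connected set, so each component has constant sign.

Thus each component of $f$ is, after a reflection of the axes, increasing in both variables on the square. Such functions are differentiable almost everywhere [3]. At a point where $f$ is differentiable, (13) contradicts (2), which holds by Remark 2.1. $\square$

In Theorem 5.2, empty interior cannot be replaced by measure zero. So the assumption $k\ge2$ in Theorem 5.1 is essential.

**Example 5.1** *For $C=\mathbb R^2_+$ there is a continuous $f:\mathbb R^2\to\mathbb R^2$ such that each point of a compact set of positive measure is an i-minimizer on every line through it.*

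Nikodym [15] constructed a plane set of positive measure each point of which lies on a line meeting the set nowhere else. Pass to a compact subset of positive measure. The admissible pairs of a point and a direction then form a Borel set. By measurable selection [12, 18.1] and Lusin's theorem, there are a compact set $S$ of positive measure and a continuous unit vector field $u$ on $S$ with $(x+\mathbb Ru(x))\cap S=\{x\}$.

By Alberti's theorem [1], a Borel vector field on a bounded open set agrees with the gradient of a $C^1$ function outside a set of arbitrarily small measure. After shrinking $S$, we thus find $\varphi\in C^1(\mathbb R^2)$ whose gradient at each $x\in S$ is a unit vector orthogonal to $u(x)$.

By compactness,

$$\mu(r)=\sup\{|t|\mid |t|\le1,\ x\in S,\ d(x+tu(x),S)\le r\}$$

tends to $0$ as $r\to0^+$. Choose a continuous $\Omega\ge\mu$ with $\Omega(0)=0$. Put $\psi=\Omega(d(\cdot,S))$ and $f=(\psi+\varphi,\psi-\varphi)$. For $x\in S$ we have

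$$D(f(z)-f(x),-C)\ge\psi(z)+|\varphi(z)-\varphi(x)|.$$

The first term gives (3) on the line with direction $u(x)$. The second gives (3) on every other line through $x$.

We can now answer the question of the Introduction.

**Theorem 5.3 (The threshold)** *Let $1\le k<\dim X$. The following are equivalent.*

*(i) $m\ge k+2$.*

*(ii) There is a continuous $f:X\to\mathbb R^m$ such that each point of some nonempty open set is an i-minimizer on every $k$-plane through it.*

*(iii) For each non-Lipschitz modulus $\omega$ there is $f:X\to\mathbb R^m$ with modulus $\omega$ such that each point of $X$ is an i-minimizer on every $k$-plane through it, while $f$ has no i-minimizer.*

**Proof** Theorem 4.2 shows that (i) implies (iii), and (iii) clearly implies (ii). Suppose that (ii) holds with $m\le k+1$. Restrict $f$ to a $(k+1)$-plane meeting the open set. This contradicts Theorem 5.1 if $k\ge2$, and Theorem 5.2 if $k=1$. $\square$

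## 6 Final remarks

The closest positive result on passing from lines to neighbourhoods without a Lipschitz assumption seems to be the following.

**Theorem 6.1 (Zajíček [18])** *A map from an open subset of a separable Banach space to a Banach space which has the Baire property and is everywhere Gâteaux differentiable is Hadamard differentiable outside a nowhere dense $\sigma$-directionally porous set.*

One might expect an analogue for isolated minimality. By Theorem 4.2 there is none once $m\ge3$ and $\dim X\ge2$. The situation is even reversed: all points pass the test, and it is the w-minimizers which form a $\sigma$-directionally porous set.

The embeddings of [2] and [7] expand in all directions at once. If their values are placed in a subspace meeting $C$ only at zero, every point becomes a true i-minimizer. The function of Proposition 3.1 expands along each $k$-plane, below a scale which depends on the plane, and yet almost repeats each of its values at arbitrarily small scales.

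For $X=\mathbb R^n$, the regularity in Section 4 is sharp in two respects.

First, let $n,m\ge2$. A concave modulus $\omega$ either satisfies $\omega(t)=O(t)$ or is non-Lipschitz. In the first case (2) is sufficient at every point, by [6]. In the second case it can give a false answer at every point, by Theorem 4.1.

Second, the $C^{1,\alpha}$ curves covered by Theorem 4.2 cannot be replaced by all $C^1$ curves, by an argument in the spirit of Rosenthal [16]. If $x$ is not an i-minimizer of $f$, then (3) fails, for every $A$, along some sequence $x+t_j(u+b_j)$ with $\|u\|=1$, $b_j\perp u$, $b_j\to0$ and $0<t_{j+1}<t_j/4$. This sequence lies on the $C^1$ curve

$$t\mapsto x+tu+\sum_jt_j\,\chi(t/t_j)\,b_j,$$

where $\chi$ is smooth, supported in $(1/2,2)$, and $\chi(1)=1$.

One question is left open. For finite dimensional $X$, Theorem 4.2 excludes all i-minimizers but only confines the w-minimizers to a small set. We do not know whether they too can be excluded, with continuous data, when $m=k+2$.
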